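# One New Link Answers Two Removals: Infrastructure Network Design Against Attack Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the infrastructure game of Chen, Touati and Zhu, a network is built, attacked once and healed once. We ask how many initial links are needed when the attack comes in waves. In each round the adversary removes up to $r$ initial links. The designer then installs up to $k$ recovery links, which may join any two nodes and cannot be attacked. The $n$ nodes must be connected at the end of every round. We show that $2n-3$ links suffice whenever $r\le 2k$. For $r=2$ and $k=1$ this number is optimal, and the designer wins exactly when the network is at most one link short of two disjoint spanning trees. For fixed $r>2k$, the optimum is $(1+o(1))\,n\ln n/\big(2\ln\frac{r}{r-2k}\big)$, and Harary networks attain it. If the designer may only rebuild destroyed links, the transition to order $n\ln n$ moves from $r=2k$ to $r=k$. For $k<r<2k$ we determine the optimum only within a factor of two.

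## I. Introduction

An infrastructure operator can protect connectivity by installing redundant links in advance or by restoring service after a failure. Chen, Touati and Zhu [1] study the balance between the two in a three-stage game. A designer builds a network, an adversary removes some of its links, and the designer heals it "by constructing new links (or reconstructing some destroyed ones)". Only links of the initial network can be attacked.

With a single attack, the two ways of healing are interchangeable. A damaged network with $c$ components needs $c-1$ links, and these can always be chosen among the destroyed ones. Recovery takes time, however, and the adversary need not pause while it is under way. The designer must then choose each link with the next attack in mind. How much redundancy does this require, and does the freedom to build new links now matter?

We answer both questions for an adversary who removes $r$ links in the time that the designer needs to install $k$ secure ones. The freedom is worth a factor of two in speed, because the two ends of a new link can serve two unrelated damaged sites. Beyond that factor, no network of bounded average degree survives as $n$ grows.

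Our contributions are as follows.

1. For $r\le 2k$, we give a polynomial-time recovery rule that defends every network at most one link short of two disjoint spanning trees. For $(r,k)=(2,1)$, these are exactly the defensible networks, and the smallest have $2n-3$ links.
2. For fixed $k$ and $r>2k$, we find the minimum number of links asymptotically. The result is uniform in $r$ up to $(2k-\xi)n/\ln n$ for any fixed $\xi>0$. From $r=(2k+\xi)n/\ln n$ on, no network is defensible when $n$ is large.
3. For fixed $r>k$, we find the asymptotic minimum when only destroyed links may be rebuilt. It equals the unrestricted minimum against waves of size $2r$.

For $k=1$ this gives the optimum, exactly or asymptotically, for every fixed $r$. For $k<r<2k$ the optimum is linear in $n$, but we do not determine its constant.

### A. Related Work

Harary [2] found the smallest networks that withstand a given number of removals without recovery. One attack followed by one recovery is governed by the $\ell$-edge-connectivity of Boesch and Chen [3]. Farr, Harer and Fink [4] study networks designed for cheap repair. McDonald [5] considers repeated deletion and reconnection from a finite reserve of weighted links, and proves that greedy reconnection is optimal. In our game the scarce resource is the number of recovery links per round, and waiting for a disconnection can be fatal.

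The closest work concerns the Maker–Breaker connectivity game, in which the defender may secure only surviving links of the given network. Lehman [6] solved the case of equal speeds using two disjoint spanning trees; see [7] for a recent account. Hefetz, Krivelevich, Stojaković and Szabó [8] ask for the sparsest winning networks and observe that a faster adversary changes the picture drastically. Already at speed ratio two, the box game of Chvátal and Erdős [9] forces logarithmic average degree. Our Proposition 1 shows that an exact theorem of Lehman's type holds at ratio two once new links are allowed.

On the complete graph, the critical speed ratio of the Maker–Breaker game is $(1+o(1))n/\ln n$ [10], and [11] treats general speeds for both players. On random graphs, Ferber, Glebov, Krivelevich and Naor [12] obtain the asymptotic threshold when the average degree is $\omega(\ln n)$, and its order of magnitude when the degree is $\Theta(\ln n)$. For our game we obtain the sharp constant also at logarithmic degree, where it depends on $\ln\frac r{r-2k}$ rather than on $2k/r$.

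Our forest argument builds on Lehman's, our attacks adapt the box game, and our potentials follow Erdős and Selfridge [13] and Beck [14]. To our knowledge, the game with freely placed secure links has not been studied.

### B. Organization of the Paper

Section II formulates the game, and Section III derives two necessary conditions. Section IV treats the regimes $r\le2k$ and $r>2k$, and then the constrained designer. Section V gives case studies, and Section VI concludes. The longest proof is in the Appendix.

## II. Dynamic Game Formulation

Let $\mathcal N$ be a set of $n\ge2$ nodes, and let $r$ and $k$ be positive integers. At time $0$, the designer $D$ builds a connected simple graph $G=(\mathcal N,\mathcal E_1)$. Each round $t=1,2,\dots$ has two stages.

(i) The adversary $A$ removes at most $r$ surviving links of $\mathcal E_1$. We call this a *wave*.

(ii) $D$ installs at most $k$ *secure* links between pairs of nodes of her choice. Secure links cannot be removed.

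Both players observe all moves.

**Definition 1.** $D$ *holds* $G$ if she has a strategy that leaves the network connected at the end of every round. She holds it *without outage* if the network is also connected after every wave. Let $M(n;r,k)$ be the least number of links in a network that she holds, or $\infty$ if there is none.

A *cluster* is a component of the graph of secure links. A node is *touched* if it is an end of a secure link. For a partition $\mathcal P$ of the nodes, $e(\mathcal P)$ denotes the number of links between different parts.

*Comments on the formulation:* As in [1], recovery links are not attacked. Without this assumption, and with $k<\min(r,n-1)$, the number of links would fall every round until the network failed. Unlike [1], we take the budgets as given and seek a guarantee against every attack, rather than an equilibrium for particular utilities.

If $r\le k$, then $D$ can rebuild every removed link, so $M(n;r,k)=n-1$. The interesting case is $r>k$.

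## III. Dynamic Game Analysis

We first describe what is needed if $D$ knows the whole attack in advance.

**Lemma 1.** *The following are equivalent, and they are true of every network that $D$ holds.*

*(a) For every $t\ge0$, removing at most $rt$ links leaves at most $kt+1$ components.*

*(b) Every partition with $|\mathcal P|\ge2$ satisfies $e(\mathcal P)\ge r\lfloor(|\mathcal P|-2)/k\rfloor+1$.*

*(c) $D$ can survive every sequence of waves that is announced in advance.*

*Proof.* Both (a) and (b) say that there is no $t$ and no partition with $|\mathcal P|\ge kt+2$ and $e(\mathcal P)\le rt$. If such a partition exists, $A$ removes its crossing links in $t$ waves, and $kt$ secure links cannot reconnect the parts. Hence (c) implies (a).

Assume (a), and let $G_t$ be what remains of $G$ after $t$ waves. Choose links $Z_t$ that form a spanning tree on the components of $G_t$. These components refine as $t$ grows, so we can arrange $Z_t\subseteq Z_{t+1}$. Since $|Z_t|\le kt$, $D$ can install the links in this order and finish $Z_t$ by round $t$. Finally, holding $G$ implies (c). ∎

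Condition (a) is the one-attack problem with the budgets of $t$ rounds pooled. It can be met with linearly many links, using the following networks.

**Definition 2 (Harary network [2]).** For even $d=2h\le n-1$, the network $H_{n,d}$ has node set $\mathbb Z_n$ and joins nodes at cyclic distance at most $h$. It has $dn/2$ links and is $d$-edge-connected.

Every nontrivial partition of $H_{n,d}$ has $e(\mathcal P)\ge d|\mathcal P|/2$. Thus $d=2\lceil r/k\rceil$ suffices against announced attacks. An adaptive adversary can be much stronger, as the following form of the box game shows.

**Lemma 2.** *Let $1\le q<r$ be integers, $\lambda=r/(r-q)$, and $C_q=2\mathrm e^2q(q+1)$. Let $W$ be a set of nodes of degree at most $d$. Suppose that $D$ holds $G$ while touching at most $q$ nodes of $W$ per round. Then $|W|<C_q\lambda^d$.*

*Proof.* Put $w=|W|\ge 1$. The adversary keeps a shrinking set of untouched *targets*, initially $W$. To *lower* the targets by $j$ means to remove $j$ links at each of them, or all links at a target that has fewer.

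Lowering $x$ targets by one takes at most $\lceil x/r\rceil$ rounds. It leaves $x'\ge x-q(x/r+1)$ of them untouched, so $x'+r\ge(x+r)/\lambda$. Let $A$ do this $u$ times, where $u=\lfloor\log_\lambda(w/2r)\rfloor$ if $w\ge2r$, and $u=0$ otherwise. At least $w'=\min(w,r)$ targets remain, and $\lambda^uw'\ge w/(2\lambda)$.

Let $I=\lceil w'/q\rceil-1$. For $i=I,\dots,1$, the adversary keeps $iq+1$ targets and lowers them by $\lfloor r/(iq+1)\rfloor$ in one round. At least one target remains at the end. In this second stage it is lowered by
$$
\sum_{i=1}^I\Big\lfloor\frac r{iq+1}\Big\rfloor\ \ge\ \frac rq\sum_{i=1}^I\frac1{i+1}-I\ \ge\ \frac rq\Big(\ln\frac{w'}q-2\Big).
$$
The sum is nonnegative and $r/q\ge1/\ln\lambda$, so it is at least $\log_\lambda(w'/(\mathrm e^2q))$. Since $\lambda\le q+1$, the two stages together lower the last target by at least $\log_\lambda(w/C_q)$. This node is untouched and is not isolated, so $\log_\lambda(w/C_q)<d$. ∎

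## IV. Optimal Design Against Attack Waves

### A. Regime 1: $r\le 2k$

For a multigraph $\Gamma$ and an integer $p\ge1$, define
$$
\delta_p(\Gamma)=\min\sum_{i=1}^p\big(\mathrm{comp}(F_i)-1\big).
$$
The minimum is over $p$ link-disjoint spanning subgraphs $F_i$, and $\mathrm{comp}$ counts components. Thus $\delta_p$ is the number of links by which $\Gamma$ falls short of $p$ disjoint spanning trees. The deficiency form of the Tutte–Nash-Williams theorem [15], [16], [7] states that
$$
\delta_p(\Gamma)=\max_{\mathcal P}\big[p(|\mathcal P|-1)-e(\mathcal P)\big].\tag{1}
$$
A minimizing family can be found in polynomial time by matroid partition [17].

**Proposition 1.** *Suppose that $r\le2k$.*

*(i) If $\delta_2(G)\le1$, then $D$ holds $G$ by a polynomial-time strategy.*

*(ii) For $(r,k)=(2,1)$, $D$ holds $G$ if and only if $\delta_2(G)\le1$, that is, if and only if $e(\mathcal P)\ge2|\mathcal P|-3$ for every partition.*

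*(iii) We have $r\lfloor(n-2)/k\rfloor+1\le M(n;r,k)\le2n-3$. In particular, $M(n;2,1)=2n-3$.*

*(iv) If $G$ has $r+1$ disjoint spanning trees, then $D$ holds it without outage.*

The proposition follows from a lemma showing that one well-placed link makes up for two removals.

**Lemma 3.** *If $p\ge2$ and $\delta_p(\Gamma)\ge1$, then $\Gamma$ has two nodes whose identification gives a multigraph with $\delta_p\le\max(0,\delta_p(\Gamma)-2)$.*

*Proof.* Take a minimizing family. Identifying two nodes never increases $\mathrm{comp}(F_i)$, and it lowers this number by one if they lie in different components of $F_i$. This settles the case $\delta_p(\Gamma)=1$.

Let $\delta_p(\Gamma)\ge2$. We may assume that two members of the family are disconnected. Indeed, if only $F_1$ is disconnected, then it has at least three components. Move to $F_1$ a link of $F_2$ that joins two of them. Then $F_1$ is still disconnected and, by minimality, $F_2$ now has exactly two components.

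So let $F_1$ and $F_2$ be disconnected, and let $X_1$ and $X_2$ be components of them. Some pair of nodes is separated by both sets. If $X_1\cap X_2$ and the complement of $X_1\cup X_2$ are both nonempty, take a node from each. Otherwise $X_1\setminus X_2$ and $X_2\setminus X_1$ are both nonempty, and we take a node from each of these. Identifying this pair lowers both component counts. ∎

*Proof of Proposition 1.* Let $\Gamma$ be the current network with every cluster contracted. A removal raises $\delta_p(\Gamma)$ by at most one, and a secure link identifies two nodes of $\Gamma$. By applying Lemma 3 up to $k$ times, $D$ turns the value $\delta$ at the start of a round into at most
$$
\max(0,\delta+r-2k)\le\delta .
$$
If $\delta_p(\Gamma)\le p-1$, then some $F_i$ is connected, and hence so is the network. Taking $p=2$ proves (i). Taking $p=r+1$ proves (iv), since then $\delta_p\le r$ even directly after a wave.

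Part (ii) follows from (i), Lemma 1(b) and (1). The lower bound in (iii) is Lemma 1(b) for the partition into single nodes. For the upper bound, join two nodes $a$ and $b$ to each other and to all other nodes. This network has $2n-3$ links. Those at $a$ form a spanning tree, and the others form a forest with two components, so $\delta_2\le1$. ∎

*Remark:* For $(r,k)=(2,1)$, advance knowledge of the attack is therefore worthless to $D$. The condition $\delta_2\le1$ also characterizes the networks on which the defender wins Lehman's equal-speed game when moving first [7]. With new links, she wins on the same networks moving second, against twice the speed.

The *strength* of a network is the minimum of $e(\mathcal P)/(|\mathcal P|-1)$ over nontrivial partitions. By Proposition 1, strength two is enough throughout Regime 1. No smaller strength is enough in general, however slight the adversary's advantage.

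**Proposition 2.** *For all $r>k$ and $j\ge1$, there is a network of strength at least $\sigma=2-1/j$ that $D$ does not hold. Hence the conditions of Lemma 1 are not sufficient for holding a network when $k<r<2k$.*

*Proof.* Take $(k+1)r^{j-1}$ disjoint paths of $j$ nodes each, and join a hub to all their nodes. There are $\sigma(n-1)$ links. A set containing the hub and $i$ nodes of one path, $1\le i\le j$, spans at most $2i-1\le\sigma i$ links. A set without the hub spans a forest. So every nonempty set $U$ spans at most $\sigma(|U|-1)$ links, which gives $e(\mathcal P)\ge\sigma(|\mathcal P|-1)$.

An *$i$-blade* is a path of $i$ untouched nodes whose surviving links are exactly its path links and its $i$ hub links. Suppose that there are $rt$ disjoint $i$-blades, where $i\ge2$ and $t=(k+1)r^{i-2}$. In $t$ waves, $A$ removes the first path link of each. This creates $2rt$ pieces, of which $D$ touches at most $2kt$. At least $2t$ pieces are untouched, so there are either $t$ $1$-blades or $t$ $(i-1)$-blades.

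By induction, $A$ obtains $k+1$ $1$-blades. His next wave isolates all of them and leaves at least $k+2$ components. For the last assertion, choose $j$ with $\sigma\ge r/k$, so that Lemma 1(b) holds. ∎

### B. Regime 2: $r>2k$

Define the critical degree
$$
d^*=\frac{\ln n}{\ln\frac r{r-2k}}.
$$

**Proposition 3.** *For every $k$ there is a constant $C$ such that the following statements hold for all $n\ge C$ and all $r>2k$.*

*(i) Every network that $D$ holds has at least $(1-C/\ln n)\,d^*n/2$ links.*

*(ii) If $d$ is even and $\big(1+C(\ln n)^{-1/3}\big)d^*\le d\le n-1$, then $D$ holds $H_{n,d}$ without outage.*

*Proof.* Let $d_1\le\dots\le d_n$ be the degrees. Apply Lemma 2 with $q=2k$ to the first $i$ nodes, obtaining $d_i>\log_\lambda(i/C_q)$. Summing and using $n!\ge(n/\mathrm e)^n$ gives $2|\mathcal E_1|\ge n\log_\lambda\big(n/(\mathrm eC_q)\big)$. This proves (i). For (ii), see the Appendix. ∎

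We have $(r-2k)\ln n/(2k)\le d^*\le r\ln n/(2k)$. Hence, for fixed $k$ and $\xi>0$,
$$
M(n;r,k)=(1+o(1))\,\frac{n\ln n}{2\ln\frac r{r-2k}}
\quad\text{uniformly for } 2k<r\le(2k-\xi)\frac n{\ln n}.\tag{2}
$$
For $r\ge(2k+\xi)n/\ln n$ and large $n$, no network can be held.

*Remark:* Part (ii) does not follow from the box game. A removal damages two nodes, and assigning each link to one of its ends in advance would double the number of links. Also, joining two damaged nodes does not make them safe, since they can be cut off together. The proof uses one potential to keep heavily damaged nodes apart, so that almost every removal at such a node damages no other such node. A second potential controls the merged clusters.

### C. Discussion of a Constrained Action Set for $D$

Let $M^\circ(n;r,k)$ be the optimum when $D$ may only rebuild removed links, which then become secure.

**Proposition 4.** *Fix $r>k$ and let $\lambda=r/(r-k)$. Then*
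$$
M^\circ(n;r,k)=\tfrac n2\big(\log_\lambda n+O(\ln\ln n)\big).
$$
*The lower bound remains true if $D$ may secure any link of $\mathcal E_1$. A Harary network attains the upper bound without outage.*

*Proof.* Among the nodes of degree at most $d$, at least a fraction $1/(d+1)$ form an independent set. A link of $\mathcal E_1$ has at most one end in this set. By Lemma 2 with $q=k$, fewer than $C_k(d+1)\lambda^d$ nodes have degree at most $d$. For $d=\lfloor\log_\lambda n-2\log_\lambda\ln n\rfloor$ this number is $O(n/\ln n)$, which gives the lower bound.

For the upper bound, fix an integer $J$ with $\lambda^J\ge2\lambda^4$. Let $d=2h$ be the least even integer that is at least $\log_\lambda n+(2J+1)\log_\lambda\ln n$. In $H_{n,d}$, each window $W_x=\{x,\dots,x+h\}$ is a clique. Let $\mathcal F$ consist of the following link sets:

- any $d-2J$ links at one node;
- all links across a split of one window into two parts of size at least $J$.

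For large $n$, every cut contains a member of $\mathcal F$. To see this, suppose that a cut splits no window in this way. Then each window has fewer than $J$ nodes from one side. This is always the same side, because consecutive windows differ by exchanging one node and $h+1\ge2J$. A node of that side has fewer than $2J$ neighbors on its own side, so the cut contains a set of the first kind.

Let $\Pi$ be the sum of $\lambda^{-s(F)}$ over those $F\in\mathcal F$ that contain no rebuilt link, where $s(F)$ counts surviving links. Initially,
$$
\Pi\le nd^{2J}\lambda^{2J-d}+n2^{h+1}\lambda^{-J(h+1-J)}=o(1),
$$
so $\Pi<\lambda^{-r}$ for large $n$.

After a wave, pad the removed links with dummies to a list of length $r$, and rebuild a uniformly random $k$-subset of the list. A set that lost $j$ links had its term multiplied by $\lambda^j$. It receives no rebuilt link with probability $\binom{r-k}j/\binom rj\le\lambda^{-j}$. Some choice therefore brings $\Pi$ back to at most its value before the wave. Thus $\Pi<1$ at all times, and no cut is ever destroyed. ∎

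Comparing with (2) gives $M^\circ(n;r,k)\sim M(n;2r,k)$ for all fixed $r>k$.

## V. Case Studies

### A. A Network of Ten UAVs

As in [1], consider ten unmanned aerial vehicles (UAVs), and let $(r,k)=(2,1)$. Join two relays $a$ and $b$ to each other and to the vehicles $1,\dots,8$. By Proposition 1, this 17-link network can be held, and no 16-link network can.

Suppose that the first wave removes $a1$ and $a2$, and the second removes $a3$ and $a4$. Neither wave disconnects the network. Yet if $D$ waits, or only rebuilds removed links, at least two of these four vehicles remain untouched. The third wave isolates both, and $D$ loses.

Instead, $D$ can install the new link $12$ in the first round and $34$ in the second. Each resulting cluster has two links to $b$, and the invariant $\delta_2\le1$ is preserved.

### B. Resilience Planning

Suppose that installing one link takes time $\tau_R$, during which $A$ can remove $r$ links. The table gives the optimal number of initial links for fixed $r$ and $k=1$.

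| $r$ | Attack announced | New links allowed | Rebuilding only |
|---|---|---|---|
| $1$ | $n-1$ | $n-1$ | $n-1$ |
| $2$ | $2n-3$ | $2n-3$ | $\sim\frac n2\log_2n$ |
| $3$ | $\sim3n$ | $\sim\frac n2\log_3n$ | $\sim\frac n2\log_{3/2}n$ |
| $4$ | $\sim4n$ | $\sim\frac n2\log_2n$ | $\sim\frac n2\log_{4/3}n$ |

Shortening $\tau_R$ so that $r$ falls from three to two changes the order of the construction cost. This gain is invisible against an announced attack, and it is unavailable to a designer who only rebuilds.

## VI. Conclusion

We have studied network design when attack and recovery alternate and recovery links are secure. A designer who can place these links freely needs at most $2n-3$ initial links against an adversary up to twice as fast. Against any greater fixed speed she needs order $n\ln n$, and we have found the constant. The linear constant for $k<r<2k$ remains open, as does the exact cost of avoiding every outage in Regime 1.

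## Appendix: Proof of Proposition 3(ii)

### 1) Parameters

Put $q=2k$, $X=q(q+1)$, $B=\mathrm e^X$ and $\gamma=\ln\frac r{r-q}$. Then $\gamma r\le qr/(r-q)\le X$, so $d\ge d^*\ge r\ln n/X$. Define
$$
\varepsilon=2X(\ln n)^{-1/3},\qquad \eta=B(B+1)\varepsilon,\qquad L=\lceil\varepsilon d\rceil,
$$
$$
\mu=\mathrm e^{(1-\eta)\gamma},\qquad\theta=\mathrm e^{\varepsilon/(2r)},\qquad K=\log_\mu(2n/\varepsilon).
$$
We have $\varepsilon d\ge2r(\ln n)^{2/3}$ and $K=(1+O(\varepsilon))d^*$, with a constant depending only on $k$. If $C$ is large enough, it follows that
$$
\eta<1,\qquad r\le L\le2\varepsilon d,\qquad3L\le d/2,\qquad K+11L\le d.\tag{3}
$$
Throughout, $N(x)$ and "neighbor" refer to the initial network $H_{n,d}$.

### 2) Types and charges

Each node is *plain*, *anchored* or *exposed*. Initially node $0$ is anchored and all others are plain. Only plain nodes change type, in one of two ways.

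- $D$ may *anchor* a plain node by installing a secure link from it to node $0$.
- At the end of each round, after $D$ has moved, every plain node that has lost at least $L$ links becomes exposed.

Since $r\le L$, the following always holds:

**(P1)** Every node loses fewer than $2L$ links while it is plain.

Order the types as plain $<$ anchored $<$ exposed. When a link whose ends have different types is removed, we *charge* it to the higher end. Other removals are not charged. Let $c(v)$ count the charges of $v$, and let $\ell(v)$ count all links it has lost.

Give each cluster $Q$ the weight $w(Q)=\prod_{v\in Q}\mu^{c(v)-K}$. Put $y(v)=0$ if $v$ is anchored, and $y(v)=\theta^{\min(\ell(v),L)-L}$ otherwise. An exposed node has $y(v)=1$. Define
$$
\Phi=\sum_Qw(Q),\qquad
\Psi=\sum_{x\in\mathcal N}\ \sum_{\substack{S\subseteq N(x)\\|S|=L}}\ \prod_{v\in S}y(v).
$$
Exposing a node changes neither potential. We show that $D$ can keep $\Phi+\Psi\le\varepsilon$ at the end of every round. If only one cluster remains, the network is connected forever and she stops.

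Initially $\Phi=n\mu^{-K}=\varepsilon/2$. Also $\binom dL\le(\mathrm e/\varepsilon)^L$ and $\theta^{-L}\le\exp(-2X(\ln n)^{1/3})$. Using $L\ge2(\ln n)^{2/3}$, we obtain for large $n$
$$
\Psi\le n\binom dL\theta^{-L^2}\le n\exp\big(-XL(\ln n)^{1/3}\big)\le n^{1-2X}\le\varepsilon/2.
$$

Suppose that the invariant holds before a wave, and use primes for values directly after it. Then
$$
\Phi'\le\mu^r\Phi\le B\varepsilon<1,\qquad\Psi'\le\theta^{2r}\Psi\le B\varepsilon<1.\tag{4}
$$
Every term of both sums is therefore less than one. This gives two further properties after the wave:

**(P2)** Every cluster $Q$ has fewer than $K|Q|$ charges in total.

**(P3)** Every node has fewer than $L$ exposed neighbors.

### 3) The network is connected after the wave

Suppose that the nodes split into nonempty sets $Y$ and $Z$ with no surviving or secure link between them, where $0\in Z$. Both sets are unions of clusters, and $Z$ contains all anchored nodes.

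First suppose that every node of $Y$ is exposed. By (P3), each $v\in Y$ has more than $d-L$ neighbors that are not exposed. They all lie in $Z$, so the links to them have been removed. By (P1), more than $d-3L$ of these links were removed while $v$ was exposed, and these were charged to $v$. Thus $c(v)>K$ throughout $Y$, contrary to (P2).

So $Y$ contains a plain node. Put $a(x)=|N(x)\cap Z|$. Every plain $x\in Y$ has $a(x)<2L$ by (P1). By (3), the nodes $x+1,\dots,x+3L$ are neighbors of $x$. Fewer than $2L$ of them lie in $Z$, and fewer than $L$ are exposed, so one of them is another plain node of $Y$. Going around the cycle, we see that every node lies at most $3L$ steps after a plain node of $Y$.

The set $N(x+1)\setminus N(x)$ has at most two elements, so $a(x+1)\le a(x)+2$. Hence $a(v)<8L$ for every node $v$. By (P3), each $v\in Z$ has more than $d-9L$ plain neighbors in $Y$. All links to them have been removed. By (P1), more than $d-11L$ of these links were removed when $v$ was no longer plain, and these were charged to $v$. Thus $c(v)>K$ throughout $Z$, again contrary to (P2).

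### 4) Restoring the invariant

Write $\Delta_\Phi=\Phi'-\Phi$, $\Delta_\Psi=\Psi'-\Psi$ and $\Delta=\Delta_\Phi+\Delta_\Psi$. The designer has two kinds of move. Neither increases either potential, because merging clusters replaces weights less than one by their product.

*Anchoring move.* Let $a_v$ be the number of links lost by $v$ in this wave if $v$ is plain, and $0$ otherwise. Then $\sum_va_v\le2r$. Let $\Psi'_v$ be the sum of the terms of $\Psi'$ whose set $S$ contains $v$.

A term with set $S$ and new value $z$ has grown by at most $z\ln\theta\sum_{v\in S}a_v$. Hence, if $\Delta_\Psi>0$,
$$
\Delta_\Psi\le\ln\theta\sum_va_v\Psi'_v\le\varepsilon\max_{v\text{ plain}}\Psi'_v.
$$
Anchoring a maximizing node deletes all its terms. This lowers $\Psi$ by at least $\Delta_\Psi/\varepsilon$.

*Pairing move.* Let $f(x)=1-\mathrm e^{-x}$. For $0\le x\le X$,
$$
f(x)-f((1-\eta)x)\ge\eta x/B\ge\eta f(x)/B.
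$$
Apply this with $x=j\gamma$, where $0\le j\le r$ is an integer. Since $f(j\gamma)=1-(1-q/r)^j\le\min(1,jq/r)$ and $1-\eta/B\le(1-\varepsilon)(1-B\varepsilon)$, we get
$$
1-\mu^{-j}\le(1-\varepsilon)(1-B\varepsilon)\min(1,jq/r).\tag{5}
$$

Suppose that cluster $Q$ received $j_Q$ charges in the wave. Each removal is charged at most once, so $\sum_Qj_Q\le r$. The coefficients $\min(1,j_Qq/r)$ are therefore at most one and sum to at most $q$. Let $T$ be the total weight of the $q$ heaviest clusters, or of all clusters if there are fewer. By (5),
$$
\Delta_\Phi=\sum_Qw'(Q)\big(1-\mu^{-j_Q}\big)\le(1-\varepsilon)(1-B\varepsilon)\,T.
$$

The designer merges these clusters in pairs, with one triple if their number is odd. This takes at most $k$ links. By (4), each weight is at most $B\varepsilon$, so the product of the weights in a group is at most $B\varepsilon$ times their sum. The move therefore lowers $\Phi$ by at least $(1-B\varepsilon)T\ge\Delta_\Phi/(1-\varepsilon)$.

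If $\Delta_\Psi>\varepsilon\Delta$, the designer makes the anchoring move. Otherwise $\Delta_\Phi\ge(1-\varepsilon)\Delta$, and she makes the pairing move. In both cases $\Phi+\Psi$ falls by at least $\Delta$, which restores the invariant. By Step 3, the network is connected after every wave. ∎
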